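# Feature Selection in Discriminant Analysis Beyond Normality: The $s^{3/2}$ Barrier for Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian classes, sparse discriminant analysis (SDA) recovers $s$ relevant features of strength $s^{-1/2}$, out of $p$, from order $s\log p$ observations (Kolar and Liu, 2013). We determine how far this result extends to sub-Gaussian classes. Every procedure that sees the data through the class means and the pooled covariance matrix needs order $s\log p+s^{3/2}$ observations. With a sample size $n$ between these two orders, every such procedure makes order $s^3/n^2$ selection errors in the worst case, and SDA makes no more. The lower bound is information theoretic. It holds even when the classes are translates of each other, the covariance is close to the identity, and the Bayes rule is exactly linear. Its proof uses a prior under which a true regression coefficient has the same conditional law as the sampling error of least squares. The loss comes from summarizing the data: the same statistics, computed on logarithmically many batches, restore the rate $s\log p$.

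**Keywords**: discriminant analysis; variable selection; sub-Gaussian distributions; summary statistics; minimax lower bounds

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)\in\mathbb R^p\times\{1,2\}$, where the two labels are equally likely and $p$ may be much larger than $n$. Suppose that the classes have means $\mu_1,\mu_2$ and a common covariance $\Sigma$. Put $\mu=\mu_2-\mu_1$ and $\beta=\Sigma^{-1}\mu$. For Gaussian classes, the log-likelihood ratio at $x$ is
$$\beta'\bigl(x-(\mu_1+\mu_2)/2\bigr).\tag{1.1}$$
The Bayes rule then uses only the features in $T=\operatorname{supp}(\beta)$. Our task is to find this set when its size $s$ is small.

The standard methods start from the summary
$$\mathcal S=(n_1,n_2,\hat\mu_1,\hat\mu_2,S),$$
which consists of the class sizes, the class means and the pooled sample covariance. We call a procedure *moment-based* if it is a possibly randomized function of $\mathcal S$. Examples are SDA (Mai, Zou and Yuan, 2012), ROAD (Fan, Feng and Tong, 2012), the thresholded plug-in rule (Shao et al., 2011), and the linear programming rules of Cai and Liu (2011) and Cai and Zhang (2019). Under normality $\mathcal S$ is sufficient, so the restriction costs nothing.

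Mai, Zou and Yuan (2012) proved selection consistency of SDA when the nonzero coefficients are much larger than $s\sqrt{\log p/n}$. Their argument bounds the sample moments entry by entry. Kolar and Liu (2013) removed the factor $s$, and showed that the resulting rate is optimal when the Mahalanobis distance between the classes is bounded. They also studied an exhaustive search decoder, which is again moment-based. Gaynanova and Kolar (2015) extended the sharp rate to several classes, and Gao and Aragam (2025) give sharp results for the related Gaussian regression problem.

The gain obtained by Kolar and Liu rests on exact Wishart identities. Fisher's direction is routinely used without normality, so it matters whether these identities are a convenience or a necessity. We show that part of the gain survives for sub-Gaussian data, and that no moment-based procedure can keep the rest.

### 1.1 Main Results

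Write $N=T^c$ and $z=\operatorname{sgn}(\beta_T)$. Fix constants $M\ge3$ and $\alpha\in(0,1]$. For $p\ge2s$, $D\ge1$ and $0<\tau\le D/\sqrt s$, let $\mathcal P$ be the set of laws as above, not necessarily Gaussian, that satisfy the following conditions.

- **(A1)** $\Lambda_{\min}(\Sigma)\ge1/M$, and $\mathbb E[e^{a'(X-\mu_Y)}\mid Y]\le e^{M\|a\|^2/2}$ for all $a$.
- **(A2)** $|T|=s$, $\min_{j\in T}|\beta_j|\ge\tau$, and $\|\beta\|\le D$.
- **(A3)** $\|\Sigma_{NT}\Sigma_{TT}^{-1}z\|_\infty\le1-\alpha$ and $\|\Sigma_{TT}^{-1}z\|_\infty\le M$.

Condition (A1) implies $\Lambda_{\max}(\Sigma)\le M$. The two quantities in (A3) are those in the theorem of Kolar and Liu. On the Gaussian members of $\mathcal P$, that theorem gives exact recovery when $n\gtrsim D^2\tau^{-2}\log(p\log n)$.

Our results are governed by the quantity
$$H=\Bigl(\frac{Ds}{n\tau}\Bigr)^2 .$$
Suppose that $n$ exceeds a large multiple of $D^2\tau^{-2}\log p$, and that $\tau\sqrt s\le D/4$. Then SDA makes at most $CH$ selection errors (Theorem 1). Every moment-based procedure makes at least $\lfloor cH\rfloor/2$ errors on some member of $\mathcal P$ (Theorem 2). A decoder that receives the summaries of $O(\log n)$ batches makes none (Theorem 3). For bounded $D$ and $\tau\asymp s^{-1/2}$, the minimax sample sizes for exact recovery therefore have the following orders.

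| | Gaussian classes | Sub-Gaussian classes |
|---|---|---|
| All procedures | $s\log p$ | $s\log p$ |
| Moment-based procedures | $s\log p$ | $s\log p+s^{3/2}$ |

Theorem 2 is the main contribution. The other two theorems use familiar tools, and they show that the bound is tight and where it comes from.

The closest earlier work concerns the bias of particular estimators. In a misspecified regression on $d$ variables, least squares can have a bias of order $d/n$; see Mammen (1993) and Chang, Kuchibhotla and Rinaldo (2023). The latter authors correct it using the individual observations. Koltchinskii and Li (2023) reduce the bias of smooth functionals of a sub-Gaussian covariance by sample splitting. For Gaussian data, bias reduction is possible from the sample moments alone (Koltchinskii and Zhilova, 2021). These results leave open whether some function of $\mathcal S$ removes the bias in general. We prove that none does, and we know of no earlier lower bound of this kind.

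Two other separations have a different nature. Montanari (2015) shows that passing to sufficient statistics can have a computational cost. Chen et al. (2026) obtain a quadratic lower bound for selection when the signal and noise may be chosen after seeing the design. Our observations are independent and identically distributed, and computation is unrestricted.

Section 2 treats SDA, Section 3 gives the lower bound, and Section 4 describes the batch decoder. Consequences are drawn in Section 5, and limitations are discussed in Section 6. The appendices contain the proofs.

### 1.2 Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_A$ for the projection onto the coordinates in a set $A$. We put $\hat\mu=\hat\mu_2-\hat\mu_1$ and $\operatorname{Gram}(B)=B'B$. The symbol $\triangle$ denotes symmetric difference, and $\operatorname{TV}$ is the total variation distance between laws. Constants $c,C>0$ depend only on $M$ and $\alpha$ and may change from line to line. They never depend on the constant $K$ in a sample size condition.

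## 2 Selection Error of the SDA Estimator

It is convenient to index the SDA path by the problem
$$\min_{w\in\mathbb R^p}\ F(w)=\tfrac12w'Sw-\hat\mu'w+t\|w\|_1.\tag{2.1}$$
Let $c_n=n_1n_2/(n(n-2))$. In the form used by Kolar and Liu, SDA minimizes
$$\tfrac12w'(S+c_n\hat\mu\hat\mu')w-c_n\hat\mu'w+\lambda\|w\|_1.$$
If $\hat w$ solves (2.1), then $\hat\mu'\hat w\ge0$. Put $a=c_n/(1+c_n\hat\mu'\hat w)$. The optimality conditions show that $a\hat w$ is an SDA solution for $\lambda=at$. The path is also that of ROAD and of sparse optimal scoring, up to scale (Mai and Zou, 2013).

**Theorem 1.** *There are constants $K$ and $C$, depending only on $M$ and $\alpha$, with the following property. Let $t=\tau/(2M)$ and $n\ge KD^2\tau^{-2}\log p$. For every law in $\mathcal P$, with probability at least $1-p^{-2}$, problem (2.1) has a solution, and the support $\hat T$ of every solution satisfies*
$$|\hat T\triangle T|\le CH .$$

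In particular, SDA is exact once
$$\tau\gtrsim D\Bigl(\sqrt{\frac{\log p}{n}}+\frac sn\Bigr).$$
The first term is the Gaussian threshold, and the second is the whole cost of giving up normality.

The proof adapts the primal–dual argument of Wainwright (2009). We take as witness the first-order expansion of the solution restricted to $T$. It has the correct signs, and it meets the optimality conditions up to a remainder of Euclidean size about $Ds/n$. A remainder of that size can move only order $H$ coordinates by an amount comparable to $\tau$.

## 3 Lower Bound

Without normality, Fisher's direction need not describe the Bayes rule. To make the target unambiguous, we prove the lower bound on a smaller class. Let $\mathcal P_{\rm lin}$ consist of the laws in $\mathcal P$ for which $X-\mu_Y$ is symmetric and independent of $Y$, and the log-likelihood ratio is exactly (1.1).

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c_\epsilon,K_\epsilon>0$, depending only on $\epsilon$, with the following property. Suppose that $\tau\sqrt s\le D/4$ and $n\ge K_\epsilon s\log p$, and let*
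$$q=\lfloor c_\epsilon\min(s,H)\rfloor.$$
*Then every moment-based selector $\hat T$ satisfies*
$$\sup_{\mathbb P\in\mathcal P_{\rm lin}}\mathbb P\bigl(|\hat T\triangle T|\ge q/2\bigr)\ge1-\epsilon.\tag{3.1}$$
*Moreover, every moment-based list $\mathcal L$ of at most $L$ candidate sets satisfies*
$$\inf_{\mathbb P\in\mathcal P_{\rm lin}}\mathbb P(T\in\mathcal L)\le\epsilon+2L\binom{p-s+q}{q}^{-1}.\tag{3.2}$$
*Both bounds remain true if the population means are known, $\|\Sigma-I\|\le\epsilon$, and $X_N$ is standard normal and independent of $(X_T,Y)$.*

Bound (3.2) covers tuning that uses the raw data. Cross-validation, or even an oracle, cannot find $T$ among $L$ moment-based fits unless $L$ is comparable to the binomial coefficient.

We now describe the noise distribution behind the theorem. Fix $r\in(0,1/10]$ and an integer $1\le k\le n/8$. Let $g\sim\mathcal N(0,1)$, and let $U\in\{0,1\}$ satisfy
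$$\mathbb P(U=1\mid g)=\tfrac12(1+\cos\omega g),\qquad\omega=16\pi/r .$$
Direct calculation gives
$$\kappa:=\mathbb P(U=1)=\frac{1+e^{-\omega^2/2}}2\in\Bigl[\frac12,\frac34\Bigr],\qquad
\sigma^2:=\mathbb E[g^2\mid U=1]=1-\frac{\omega^2}{1+e^{\omega^2/2}}\in\Bigl[\frac12,1\Bigr).$$
Define $v\in[7/8,1)$ and $\delta\in(0,1)$ by
$$v(n-k\sigma^2)=n-k,\qquad v\sigma^2+\delta=1.\tag{3.3}$$
Given $\gamma\in\mathbb R^k$ and a unit vector $u\in\mathbb R^d$, set
$$\xi=U\xi^\circ,\qquad W=r\bigl(\sqrt v\,g+\sqrt\delta\,\gamma'\xi\bigr)u+\zeta .\tag{3.4}$$
Here $\xi^\circ\sim\mathcal N(0,(I_k+\gamma\gamma')^{-1})$ and $\zeta\sim\mathcal N(0,I_d-r^2uu')$ are independent of each other and of $(g,U)$. Finally, for $\nu>k$, let $\Pi_\nu$ be the law on $\mathbb R^k$ with density proportional to $(1+\|\gamma\|^2)^{-\nu/2}$.

**Lemma 1.** *Draw $\gamma\sim\Pi_{\kappa n}$. Given $\gamma$, let the rows of $[\Xi,\mathbf W]$ be $n$ independent copies of $(\xi,W)$. Let $\mathbf W^0$ be an independent $n\times d$ standard normal matrix. For every fixed $n\times2$ matrix $E$,*
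$$\operatorname{TV}\bigl(\operatorname{Gram}[E,\Xi,\mathbf W],\ \operatorname{Gram}[E,\Xi,\mathbf W^0]\bigr)\le C_0\bigl(r+\sqrt{k/n}\bigr),$$
*where $C_0$ is an absolute constant.*

The second Gram matrix does not involve $u$, so the sample moments say almost nothing about $u$. Yet the population residual covariance of $W$, after regression on $\xi$, is $I-r^2(1-v)uu'$, and $1-v$ is of order $k/n$. We place relevant features in the support of $u$.

The key step is an exact identity. If $\ell$ rows have $U=1$ and $\gamma\sim\Pi_\ell$, the prior cancels the determinant in the likelihood, and
$$\gamma\mid\Xi\ \sim\ \mathcal N\bigl(0,(\Xi'\Xi)^{-1}\bigr).\tag{3.5}$$
A true coefficient proportional to $\gamma$ thus looks exactly like the sampling error of least squares. The rows with $U=1$ have less noise than average, and (3.3) makes the coefficient fill the deficit.

Identity (3.5) is the normal–Wishart representation of the multivariate $t$ law (Dickey, 1967), read in reverse. Trading prior variance against an unknown noise level is a known device in sequence models; see, for instance, Comminges et al. (2021). The cosine serves a separate purpose: its periodicity keeps the Bayes rule linear.

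## 4 Batch Decoder

We next give a benchmark showing that the raw data do contain the missing information. It combines averaged stochastic approximation (Polyak and Juditsky, 1992) with an outer loop in the style of hard thresholding pursuit (Foucart, 2011).

Let $J=\lceil M^2\log n\rceil$. Split each class as evenly as possible into $2J$ batches, and let $\hat\mu^{(j)}$ and $S^{(j)}$ be the mean difference and pooled covariance of batch $j$. For a set $A$, start from $b_0=0$ and compute
$$a_j=b_{j-1}+M^{-1}\bigl(\hat\mu^{(j)}-S^{(j)}b_{j-1}\bigr),\qquad b_j=\operatorname{proj}(P_Aa_j),\qquad j=1,\dots,2J,$$
where $\operatorname{proj}$ is the projection onto the ball of radius $R=2M^2D$. Put $\hat a(A)=J^{-1}\sum_{j>J}a_j$.

Let $t_0=\tau/(2M^2)$. The decoder starts from $A=\emptyset$ and repeats the update
$$A\leftarrow\{i:|\hat a(A)_i|>t_0\}$$
a total of $\lceil16M^4\log(D^2/t_0^2)\rceil+1$ times. All rounds use the same batches.

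**Theorem 3.** *Assume (A1) and (A2). If $n\ge KD^2\tau^{-2}\log p$ for a sufficiently large $K=K(M)$, the batch decoder returns $T$ with probability at least $1-p^{-2}$.*

The decoder runs in polynomial time and does not need (A3). It avoids the term $s/n$ because, for fixed $A$, each sample covariance multiplies a vector that is independent of it.

## 5 Implications of Our Results

Let $n_{\rm mom}$ be the least $n_0$ such that, for every $n\ge n_0$, some moment-based selector has $\sup_{\mathcal P}\mathbb P(\hat T\ne T)\le1/4$. Define $n_{\rm all}$ in the same way for unrestricted selectors.

**Corollary 1.** *If $s\ge4$ and $\tau\sqrt s\le D/4$, then*
$$n_{\rm all}\asymp\frac{D^2\log p}{\tau^2},\qquad n_{\rm mom}\asymp\frac{D^2\log p}{\tau^2}+\frac{Ds}{\tau}.$$
*The same holds with $\mathcal P_{\rm lin}$ in place of $\mathcal P$.*

Suppose that the nonzero coefficients have comparable sizes, so that $D\asymp\tau\sqrt s$. This includes coefficients of order $s^{-1/2}$ and coefficients of constant size, the two cases discussed by Kolar and Liu. The two sample sizes then differ as soon as $s\gg\log^2p$. At $n=Ks\log p$ with $K$ large, SDA makes no errors on Gaussian data. On $\mathcal P_{\rm lin}$ it makes order $s/\log^2p$ errors in the worst case. Neither exhaustive search nor a different penalty can reduce this order.

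Lemma 1 also has a consequence that involves neither classification nor sparsity.

**Corollary 2.** *There is an absolute $c>0$ with the following property. Let $3\le d\le cn$, and let $\hat\Omega_{12}$ be any function of the sample mean and sample covariance of $n$ independent observations from a law on $\mathbb R^d$. Then*
$$\sup\ \mathbb P\bigl(|\hat\Omega_{12}-(\Sigma^{-1})_{12}|\ge c\,d/n\bigr)\ge1/3,$$
*where the supremum is over laws that satisfy (A1) with a single class.*

For Gaussian data the rate in this range is $n^{-1/2}$. Hence, when $d\gg\sqrt n$, a root-$n$ estimator over the sub-Gaussian class must use more than the first two sample moments.

## 6 Discussion

We have identified the best extension of the Gaussian selection theory to sub-Gaussian classes that is available to moment-based procedures. SDA attains it, both for exact recovery and for the number of errors.

The lower bound has three limitations. First, it concerns the pooled summary. It does not cover methods that use the two class covariances separately, and we do not know whether a bounded number of batch summaries suffices in Theorem 3. Second, it is a worst-case statement, and it leaves open narrower families such as log-concave laws. Third, its constants are very small, because the frequency $\omega$ that keeps the Bayes rule linear makes $1-\sigma^2$ tiny.

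The laws used in Theorem 2 put positive mass on a subspace. Remark 1 in Appendix A shows that smooth densities give the same bounds over $\mathcal P$.

## Appendix A Proofs of Main Results

In the proofs of Theorems 1 and 3 we condition on the labels and assume $\min(n_1,n_2)\ge n/4$. This fails with probability at most $2e^{-n/8}\le p^{-2}/2$. In both theorems $n\ge Ks\log p$, because $s\tau^2\le D^2$.

### A.1 Proof of Theorem 1

Define $w$ by $w_T=\beta_T-t\Sigma_{TT}^{-1}z$ and $w_N=0$. By (A2) and (A3), $z_jw_j\ge\tau/2$ on $T$ and $\|w\|\le2D$. Also
$$\mu-\Sigma w=t\bar z,\qquad\bar z_T=z,\qquad\|\bar z_N\|_\infty\le1-\alpha.$$
Set
$$\eta=\hat\mu-\mu-(S-\Sigma)w,\qquad\Delta=(\Sigma_{TT}^{-1}\eta_T,0),\qquad\tilde w=w+\Delta.$$
Then
$$\hat\mu-S\tilde w=t\bar z+(\eta-\Sigma\Delta)-(S-\Sigma)\Delta,\qquad(\eta-\Sigma\Delta)_T=0.\tag{A.1}$$

Let $s'=s+\log p$ and $j_0=\lceil s/\log p\rceil$. Each coordinate of $\Delta$ and of $\eta-\Sigma\Delta$ has the form $a'\eta$ with $a$ fixed and $\|a\|\le C$. By Lemma 6 and union bounds, the following hold together with probability at least $1-p^{-2}/2$:
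$$\|\Delta\|_\infty+\|\eta-\Sigma\Delta\|_\infty\le CD\sqrt{\log p/n},\qquad\|\Delta\|\le CD\sqrt{s'/n},$$
$$\max_{|B|\le j_0}\|(S-\Sigma)_{T\cup B,T}\|\le C\sqrt{s'/n},\qquad\max_{|A|,|B|\le s}\|(S-\Sigma)_{AB}\|\le C\sqrt{s\log p/n}.$$
We work on this event. For large $K$, we have $z_j\tilde w_j\ge\tau/4$ on $T$.

Take $e\in\mathbb R^p$, sort the entries of $e_N$ by decreasing magnitude, and cut them into blocks of size $j_0$. The norms of all blocks after the first sum to at most $\|e_N\|_1/\sqrt{j_0}$. Since $s'\le n$ and $s'/j_0\le2\log p$,
$$|e'(S-\Sigma)\Delta|\le\varrho\|e\|+CD\sqrt{\log p/n}\,\|e_N\|_1,\qquad\varrho:=CDs'/n .$$
For large $K$, (A.1) now gives, for all $e$,
$$(\hat\mu-S\tilde w)'e\le tz'e_T+(1-\alpha/2)t\|e_N\|_1+\varrho\|e\|.\tag{A.2}$$
Let $\mathcal C=\{e:\|e\|_1\le2\sqrt s\|e\|\}$. The same sorting argument with blocks of size $s$ gives
$$|f'(S-\Sigma)e|\le\|e\|\|f\|/(2M)\qquad\text{for }e,f\in\mathcal C.\tag{A.3}$$
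The sample size condition also implies $\varrho/\tau\le C\sqrt s/K$.

Since $\operatorname{sgn}(\tilde w_T)=z$, inequality (A.2) yields
$$F(\tilde w+e)-F(\tilde w)\ge\tfrac12e'Se+\tfrac12\alpha t\|e_N\|_1-\varrho\|e\|.$$
Suppose that the left side is at most zero. Then $\|e_N\|_1\le\sqrt s\|e\|$ for large $K$, so $e\in\mathcal C$. By (A.3), $e'Se\ge\|e\|^2/(2M)$, and hence $\|e\|\le4M\varrho$. Thus a minimizer exists, and every minimizer $\hat w=\tilde w+e$ obeys this bound. It follows that
$$|T\setminus\hat T|\le16\|e\|^2/\tau^2\le C\varrho^2/\tau^2.$$

Next let $B\subseteq\hat T\setminus T$ with $|B|\le s$, and put $f=P_B\operatorname{sgn}(\hat w)\in\mathcal C$. The optimality conditions, (A.2) and (A.3) give
$$t|B|=f'(\hat\mu-S\tilde w)-f'Se\le(1-\alpha/2)t|B|+C\varrho\sqrt{|B|}.$$
Therefore $|B|\le C\varrho^2/\tau^2$. This is less than $s$ for large $K$, so the bound applies to the whole of $\hat T\setminus T$.

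Altogether,
$$|\hat T\triangle T|\le CH+C\Bigl(\frac{D\log p}{n\tau}\Bigr)^2\le CH+\frac{C}{K^2}\le CH+\frac12.$$
The left side is an integer, so it is at most $2CH$. ∎

### A.2 Proof of Lemma 1

All constants in this proof are absolute. Write $\mathbf g=(g_1,\dots,g_n)'$, and let $\boldsymbol\zeta$ have rows $\zeta_i'$. Then
$$\mathbf W=rfu'+\boldsymbol\zeta,\qquad f=\sqrt v\,\mathbf g+\sqrt\delta\,\Xi\gamma .$$
We may realize $\mathbf W^0$ as $rf^0u'+\boldsymbol\zeta$ with an independent $f^0\sim\mathcal N(0,I_n)$.

Let $\mathcal I=\{i:U_i=1\}$ and $\ell=|\mathcal I|$. By Chebyshev's inequality, $\mathbb P(\ell<n/4)\le4/n$. We compare the two laws given $(U_i)$ on the event $\ell\ge n/4$, and then average. Given $U_i$, the variable $g_i$ is symmetric, and its density is at most four times the standard normal density. Its conditional fourth moment is therefore bounded.

*Step 1: make $\mathbf g_{\mathcal I}$ Gaussian.* Let $\tilde{\mathbf g}$ agree with $\mathbf g$ outside $\mathcal I$ and have fresh independent $\mathcal N(0,\sigma^2)$ entries on $\mathcal I$. Let $V\subseteq\mathbb R^{\mathcal I}$ be spanned by the two columns of $E$ restricted to $\mathcal I$.

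Take an orthogonal map $O$ of $\mathbb R^{\mathcal I}$ that fixes $V$ pointwise, and extend it by the identity to $\mathbb R^n$. Then $OE=E$. Given $(U_i)$, $\gamma$, $\mathbf g$ and $\tilde{\mathbf g}$, the matrices $O\Xi$ and $\Xi$ have the same law. So the conditional law of $\operatorname{Gram}[E,\Xi,f]$ is the same whether $f$ is formed from $\tilde{\mathbf g}$ or from $O\tilde{\mathbf g}$. By Lemma 3, replacing $\mathbf g$ with $\tilde{\mathbf g}$ costs, in total variation, at most
$$r\,\mathbb E\Bigl[2\|P_V\mathbf g_{\mathcal I}\|+2\|P_V\tilde{\mathbf g}_{\mathcal I}\|+\bigl|\|\mathbf g_{\mathcal I}\|-\|\tilde{\mathbf g}_{\mathcal I}\|\bigr|\Bigr].$$
Both projections have expected squared norm at most $2$. Moreover,
$$\mathbb E\bigl|\|\mathbf g_{\mathcal I}\|-\sigma\sqrt\ell\bigr|\le\frac{\mathbb E\bigl|\|\mathbf g_{\mathcal I}\|^2-\sigma^2\ell\bigr|}{\sigma\sqrt\ell}\le C,$$
and the same holds for $\tilde{\mathbf g}_{\mathcal I}$. The cost is at most $Cr$. From now on $f=\sqrt v\,\tilde{\mathbf g}+\sqrt\delta\,\Xi\gamma$.

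*Step 2: change the prior.* In both experiments, replace $\Pi_{\kappa n}$ by $\Pi_\ell$. Since $\mathbb E|\ell-\kappa n|\le\sqrt n$, Lemma 4 bounds the average cost by $C\sqrt{k/n}$.

*Step 3: match the fitted parts exactly.* Given $(U_i)$, the joint density of $\gamma$ and the nonzero rows of $\Xi$ is now proportional to
$$(1+\|\gamma\|^2)^{-\ell/2}\det(I+\gamma\gamma')^{\ell/2}\exp\bigl(-\tfrac12\operatorname{tr}(\Xi'\Xi)-\tfrac12\|\Xi\gamma\|^2\bigr).$$
The first two factors cancel. Since $\Xi$ has rank $k$ almost surely, this proves (3.5).

Condition on $(U_i)$ and $\Xi$, whose joint law is the same in both experiments. Let $P$ project onto the column space of $\Xi$, which lies in $\mathbb R^{\mathcal I}$. The vectors
$$\Xi\gamma\sim\mathcal N(0,P),\qquad P\tilde{\mathbf g}\sim\mathcal N(0,\sigma^2P),\qquad(I-P)\tilde{\mathbf g}$$
are conditionally independent. By (3.3), $Pf\sim\mathcal N(0,P)$, and it is independent of $e=(I-P)f=\sqrt v(I-P)\tilde{\mathbf g}$. Likewise $Pf^0\sim\mathcal N(0,P)$ is independent of $e^0=(I-P)f^0$. We may therefore couple the experiments so that $Pf=Pf^0$.

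*Step 4: compare the residuals.* Let $V'$ be the column space of $(I-P)E$. An orthogonal map of the range of $I-P$ that fixes $V'$ pointwise, extended by the identity, leaves $E$, $\Xi$ and $Pf$ unchanged. By Lemma 3, the remaining distance is at most
$$r\,\mathbb E\Bigl[\bigl(2\|P_{V'}e\|+2\|P_{V'}e^0\|+\bigl|\|e\|-\|e^0\|\bigr|\bigr)\mathbf 1\{\ell\ge n/4\}\Bigr].$$
Given $(U_i)$ and $\Xi$, the entries of $\tilde{\mathbf g}$ are independent and centered, with bounded variances. So the two projections have bounded second moments.

Next, $\|e\|^2=v(\|\tilde{\mathbf g}\|^2-\|P\tilde{\mathbf g}\|^2)$. Unconditionally, the entries of $\tilde{\mathbf g}$ are independent with variance one and bounded fourth moments. On the event $\ell\ge n/4$, the conditional law of $\|P\tilde{\mathbf g}\|^2$ is $\sigma^2\chi_k^2$. Hence (3.3) gives
$$\mathbb E\bigl[\bigl|\|e\|^2-(n-k)\bigr|\mathbf 1\{\ell\ge n/4\}\bigr]\le C\sqrt n .$$
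The same bound holds for $\|e^0\|^2\sim\chi^2_{n-k}$. Dividing by $\sqrt{n-k}$ shows that the difference of the norms has bounded expectation. This step costs at most $Cr$, and adding the costs proves the lemma. ∎

### A.3 Proof of Theorem 2

Choose $r\le\epsilon/10$ with $C_0r\le\epsilon/8$, and require $c_\epsilon\le\epsilon/12$. Both claims are trivial for $q=0$, so assume $1\le q\le\epsilon s/12$. Put $k=\lfloor s/4\rfloor\ge s/8$ and $d=p-k$. For large $K_\epsilon$ we have $k\le n/8$, and the bound in Lemma 1 is at most $\epsilon/4$.

*The family.* Let $Z$, $b$, $\rho$ and $h_0$ be as in Lemma 2 below. Since $h_0<1/7$ and $D\ge1$, some integer multiple $h$ of $h_0$ lies in $[D/8,D/3]$. Split the coordinates of $W$ into blocks $B_1,B_2,B_3$ of sizes $q$, $s-k-2q$ and $p-s+q$. Define
$$\theta=h\sqrt{2/q}\ \mathbf 1_{B_1}+\frac{D}{2\sqrt s}\,\mathbf 1_{B_2}.$$
For a subset $A\subseteq B_3$ of size $q$, let $u=\mathbf 1_{B_1\cup A}/\sqrt{2q}$. Then $u'\theta=h$.

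Since $|B_2|\ge k$, we can pair each of the first $k$ coordinates of $Z$ with its own coordinate in $B_2$. Let $O$ be the orthogonal map that sends each such pair $(a,w)$ to $(w+a,w-a)/\sqrt2$ and fixes the other coordinates. Let $\mathbb P_{A,\gamma}$ be the law of $(X,Y)$, where $Y$ is independent of $Z$ and
$$X=O\bigl(Z+\mathbf 1\{Y=2\}(0,\theta)\bigr).$$
The class means depend on neither $A$ nor $\gamma$. Let $T_A$ be the set of all coordinates outside $B_3\setminus A$, so that $|T_A|=s$.

*Membership in the class.* Let $\mathcal G=\{\gamma:\|\gamma\|_\infty\le r/\sqrt s\}$. Under $\Pi_{\kappa n}$, the vector $\gamma$ is a standard normal vector divided by the square root of an independent $\chi^2_{\kappa n-k}$ variable. The latter is below $n/4$ with probability at most $C/n$. Hence
$$\Pi_{\kappa n}(\mathcal G^c)\le C/n+2ke^{-r^2n/(8s)}\le1/4$$
for large $K_\epsilon$.

Fix $\gamma\in\mathcal G$. Then $\|\gamma\|\le r/2$, and (B.1) gives $\|\Omega-I\|\le r^2$. With Lemma 2(a), this proves (A1) and $\|\Sigma-I\|\le\epsilon$. Formula (B.1) also gives
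$$O'\beta=\Bigl(-\frac{\rho h}{1-b}\gamma,\ \ \theta+\frac{bh}{1-b}u\Bigr).$$
The entries of the first block are at most $D/(200\sqrt s)$ in magnitude. So $\beta_j\ge D/(4\sqrt s)\ge\tau$ on $T_A\setminus A$, and $\beta$ vanishes outside $T_A$. For $j\in A$,
$$\beta_j\ge\frac{bh}{\sqrt{2q}}\ge\frac{r^2(1-\sigma^2)}{64\sqrt{2q}}\cdot\frac{Ds}{n}\ge\tau,$$
provided $c_\epsilon\le r^4(1-\sigma^2)^2/2^{13}$. Since $\|\beta\|\le(1+r^2)\|\theta\|\le D$, condition (A2) holds with $T=T_A$, and all signs are positive.

The coordinates outside $T_A$ are standard normal and independent of the rest, so $\Sigma_{NT}=0$. The vector $O'\mathbf 1_T$ vanishes on the first $k$ coordinates and equals one on $B_1\cup A$. Hence
$$(\Omega-I)O'\mathbf 1_T=\frac{\sqrt{2q}}{1-b}(-\rho\gamma,\ bu).$$
The entries of this vector are at most $r^2$ in magnitude. Thus $\|\Sigma_{TT}^{-1}z\|_\infty\le1+2r^2$, and (A3) holds. By Lemma 2(c), $\mathbb P_{A,\gamma}\in\mathcal P_{\rm lin}$.

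*The testing argument.* Let $E$ be the matrix of class indicators. The summary $\mathcal S$ is a function of $\operatorname{Gram}[E,\Xi,\mathbf W]$, and this function depends on neither $A$ nor $\gamma$. Apply Lemma 1 given the labels. For $\gamma\sim\Pi_{\kappa n}$, the law of $\mathcal S$ is within $\epsilon/4$ of a law $\mathbb Q$ that does not depend on $A$.

Draw $A$ uniformly, and put $\hat A=\hat T\cap B_3$. If $|\hat T\triangle T_A|<q/2$, then $|\hat A|<3q/2$ and $|\hat A\cap A|>q/2$. Under $\mathbb Q$, the sets $\hat A$ and $A$ are independent, and
$$\mathbb E\bigl[|\hat A\cap A|\bigm|\hat A\bigr]=|\hat A|\,q/|B_3|.$$
By Markov's inequality, the event has probability at most $3q/s\le\epsilon/4$ under $\mathbb Q$. It has probability at most $\epsilon/2$ under the mixture of the laws $\mathbb P_{A,\gamma}$. Since $\Pi_{\kappa n}(\mathcal G)\ge1/2$, it has probability at most $\epsilon$ for some $A$ and some $\gamma\in\mathcal G$. This proves (3.1).

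Under $\mathbb Q$, a list of $L$ sets contains $T_A$ with probability at most $L/\binom{p-s+q}{q}$. The same two steps give (3.2). ∎

**Remark 1.** To obtain smooth densities, add independent $\mathcal N(0,\sigma_0^2I_k)$ noise to the first block of $Z$, where $\sigma_0^2=(1-\sigma^2)/32$, and divide that block by $\sqrt{1+\sigma_0^2}$. By rotation invariance, the new Gram matrix can be simulated from the old one, so Lemma 1 still applies. Add to $\mathcal G$ the condition $\|\gamma\|^2\le16k/n$. Since $\mathbb E\|\gamma\|^2\le4k/n$, we still have $\Pi_{\kappa n}(\mathcal G)\ge1/2$.

The regression of $\gamma'\xi/\sqrt\kappa$ on the new block has coefficient $\lambda\gamma$ with $0<\lambda\le1$, and residual variance at most $\sigma_0^2\|\gamma\|^2$. Hence (B.1) keeps its form. The term $\gamma\gamma'$ in its first matrix gains a factor in $[0,1]$, $\rho$ becomes $\lambda\rho$, and $b$ becomes a number in $[b/2,b]$. The checks of (A1)–(A3) go through with $c_\epsilon/4$ in place of $c_\epsilon$. Thus (3.1) and (3.2) hold over the members of $\mathcal P$ with smooth densities.

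### A.4 Proof of Theorem 3

For a set $A$, let $b(A)=(\Sigma_{AA}^{-1}\mu_A,0)$ and $a(A)=b(A)+M^{-1}(\mu-\Sigma b(A))$. Note that $P_Aa(A)=b(A)$.

Let $\bar l=17M^2D^2/t_0^2$, and fix a small $\varepsilon=\varepsilon(M)\le1/4$. We claim that, for large $K$ and with probability at least $1-p^{-2}/2$,
$$\|P_B(\hat a(A)-a(A))\|\le\varepsilon t_0\sqrt l\quad\text{whenever }|A\triangle T|\le l,\ |B|\le l,\ 1\le l\le\bar l.\tag{A.4}$$
The sets $A$ in question have size at most $\min(p,CD^2/\tau^2)$. This is at most $cn/\log n$ for large $K$, so Lemma 5 applies. For each integer $l$, there are at most $p^{6l}$ choices of $A$, $B$ and a point of a $1/2$-net of the unit sphere of $\mathbb R^B$. Taking $x=Cl\log p\le n$ in Lemma 5 and summing over $l$ proves the claim.

Define
$$\Gamma(A)=M^{-1}(b(A)-\beta)'\Sigma(b(A)-\beta),\qquad\Psi(A)=\Gamma(A)+t_0^2(|A|-s).$$
Fix $A$ with $\Psi(A)\le D^2$, and abbreviate $a,b,\Gamma,\Psi$ accordingly. We have $\tau^2|T\setminus A|\le\|b-\beta\|^2\le M^2\Gamma$. Therefore $t_0^2|T\setminus A|\le\Gamma/(4M^2)$, and
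$$\tfrac12\Gamma+t_0^2|A\triangle T|\le\Psi\le\Gamma+t_0^2|A\setminus T|.\tag{A.5}$$

Let $G(B)=\sum_{i\in B}(t_0^2-a_i^2)$, where subscripts now denote coordinates. The vector $b(B)$ minimizes $(y-\beta)'\Sigma(y-\beta)$ over $y$ supported on $B$. Taking $y=P_Ba$ and using $\|\Sigma\|\le M$ gives $\Gamma(B)\le\Gamma+\|y-a\|^2-\|b-a\|^2$. Equivalently,
$$\Psi(B)\le\Psi+G(B)-G(A).\tag{A.6}$$

We have $\Gamma=a_{T\setminus A}'\beta_{T\setminus A}\le M\sqrt\Gamma\,\|a_{T\setminus A}\|$ and $\|b_{A\setminus T}\|^2\le M^2\Gamma$. Consequently,
$$G(A\cup T)-G(A)\le-\frac{\Gamma}{2M^2},\qquad G(A\cap T)-G(A)\le M^2\Gamma-t_0^2|A\setminus T|.$$
Average these inequalities with weight $1/(8M^4)$ on the second. By (A.5), the minimizer $A^*=\{i:|a_i|>t_0\}$ of $G$ satisfies
$$G(A^*)-G(A)\le-\Psi/(8M^4).\tag{A.7}$$

Suppose that $A\ne T$, so that $\Psi\ge t_0^2$. Let $A^+$ be the updated set, and put
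$$e=\hat a(A)-a,\qquad B=A^+\triangle A^*,\qquad l=\lceil16M^2\Psi/t_0^2\rceil\le17M^2\Psi/t_0^2.$$
For $i\in B$ we have $\bigl||a_i|-t_0\bigr|\le|e_i|$. Hence $|e_i|\ge t_0/2$ or $|a_i-\beta_i|\ge t_0/2$. By (A.4), the first alternative holds for at most $l/4$ indices. The second holds for at most $l/2$ indices, because $a-\beta=(I-\Sigma/M)(b-\beta)$ has squared norm at most $2M^2\Psi$. Thus $|B|\le l$, and
$$G(A^+)-G(A^*)\le\sum_{i\in B}|e_i|(2t_0+|e_i|)\le3\varepsilon lt_0^2\le51M^2\varepsilon\Psi.$$
For small $\varepsilon$, (A.6) and (A.7) give $\Psi(A^+)\le(1-1/(16M^4))\Psi(A)$.

If $A=T$, then $a=\beta$, and (A.4) with $l=1$ gives $A^+=T$. Finally, $\Psi(\emptyset)\le D^2$, and $\Psi(A)<t_0^2$ forces $A=T$. The prescribed number of rounds therefore suffices. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* The upper bounds follow from Theorems 1 and 3.

The term $D^2\tau^{-2}\log p$ in the lower bounds is a standard Fano bound. Let $\mu=(D/2,\tau,\dots,\tau,0,\dots,0)$ have $s-1$ nonzero entries, and put $a=2\tau/D\le1/4$. For $j=s,\dots,p$, take Gaussian classes with precision matrix $I+a(e_1e_j'+e_je_1')$, where the $e_j$ are the coordinate vectors. These laws lie in $\mathcal P_{\rm lin}$ and have $\beta=\mu+\tau e_j$. Each has Kullback–Leibler divergence at most $a^2$ from the law with identity covariance. If $na^2\le\frac14\log(p-s+1)$, Fano's inequality gives an error probability of at least $3/4-\log2/\log5>1/4$.

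For the term $Ds/\tau$, take $\epsilon=1/2$ and $n=\lfloor\sqrt{c_\epsilon}\,Ds/\tau\rfloor$. If $c_\epsilon s\ge1$ and $n\ge K_\epsilon s\log p$, then $q\ge1$ in Theorem 2, so $n_{\rm mom}>n$. Otherwise $Ds/\tau\lesssim D^2\tau^{-2}\log p$, and the Fano bound suffices. ∎

*Proof of Corollary 2.* Apply Lemma 1 with $k=d-2$, $W\in\mathbb R^2$, $u=(1,1)'/\sqrt2$, and a column of ones in $E$. Compare $(W,\xi/\sqrt\kappa)$ with the vector in which $W$ is replaced by independent standard normal noise. Choose $r$ and then $c$ so small that the total variation distance is at most $1/10$ and $\Pi_{\kappa n}(\|\gamma\|>1/2)\le1/20$.

For $\|\gamma\|\le1/2$, both laws satisfy (A1). By (B.1), the entry $(\Sigma^{-1})_{12}$ equals $b/(2(1-b))$ for the first law, and it equals zero for the second. Under one of the two mixtures, any estimator errs by at least $b/4$ with probability at least $9/20$. Discarding the event $\|\gamma\|>1/2$ leaves probability at least $2/5$. Since $b\gtrsim d/n$, the claim follows. ∎

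## Appendix B Technical Results

**Lemma 2.** *In model (3.4), let $\|\gamma\|\le1/2$, and put*
$$Z=(\xi/\sqrt\kappa,W),\qquad b=r^2(1-v),\qquad\rho=r\sqrt{\kappa\delta},\qquad h_0=\frac{1-b}{8\sqrt v}.$$

*(a) The vector $Z$ is symmetric, and $\mathbb Ee^{a'Z}\le e^{3\|a\|^2/2}$ for all $a$. Also $r^2(1-\sigma^2)k/n\le b\le r^2/8$.*

*(b) The inverse of the covariance matrix of $Z$ is*
$$\Omega=I+\begin{pmatrix}\gamma\gamma'&0\\0&0\end{pmatrix}+\frac1{1-b}\begin{pmatrix}\rho^2\gamma\gamma'&-\rho\gamma u'\\-\rho u\gamma'&b\,uu'\end{pmatrix}.\tag{B.1}$$

*(c) If $\mu=(0,\theta)$ and $u'\theta$ is an integer multiple of $h_0$, the log-likelihood ratio of $Z+\mu$ to $Z$ at $x$ is $\mu'\Omega(x-\mu/2)$.*

*Proof.* Let $Z_1=\xi/\sqrt\kappa$ and
$$W_*=W-\rho u\gamma'Z_1=r\sqrt v\,gu+\zeta\sim\mathcal N(0,I-buu').$$
Given $(g,U,\zeta)$, the vector $Z_1$ is centered Gaussian with covariance at most $2I$. Hence
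$$\mathbb Ee^{a_1'Z_1+a_2'W}\le\exp\bigl(\|a_1+\rho(u'a_2)\gamma\|^2+\|a_2\|^2/2\bigr).$$
Since $\rho\|\gamma\|\le1/20$, this gives the bound in (a). Symmetry holds because the cosine is even. The bounds on $b$ follow from $1-v=k(1-\sigma^2)/(n-k\sigma^2)$.

The vectors $Z_1$ and $W_*$ are uncorrelated. Their inverse covariances are $I+\gamma\gamma'$ and $I+\frac b{1-b}uu'$. Changing variables back to $(Z_1,W)$ gives (b).

In the coordinates $(Z_1,W_*)$, adding $\mu$ shifts $W_*$ by $\theta$. Given $W_*=w$, the variable $g$ is normal with mean $r\sqrt v\,u'w/(1-b)$ and a variance that does not depend on $w$. So $\mathbb P(U=1\mid W_*=w)$ is a function of $u'w$ with period $h_0$. This probability determines the conditional law of $Z_1$, which is therefore unchanged by the shift. The likelihood ratio is thus that of the Gaussian vector $W_*$. Its logarithm is $\theta'(I-buu')^{-1}(w-\theta/2)$, which equals the expression in (c). ∎

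**Lemma 3.** *Let $\boldsymbol\zeta$ have $n$ independent $\mathcal N(0,I-r^2uu')$ rows, with $r\le1/10$. For a fixed matrix $B$ with $n$ rows and a fixed $f\in\mathbb R^n$, let $\mathcal K(B,f)$ be the law of $\operatorname{Gram}[B,rfu'+\boldsymbol\zeta]$.*

*(a) The law $\mathcal K(B,f)$ depends only on $\operatorname{Gram}[B,f]$.*

*(b) $\operatorname{TV}(\mathcal K(B,f),\mathcal K(B,\tilde f))\le r\|f-\tilde f\|$.*

*(c) For vectors $e,\tilde e$ and a subspace $V$ of a Euclidean space, there is an orthogonal map $O$ that fixes $V$ pointwise and satisfies*
$$\|e-O\tilde e\|\le2\|P_Ve\|+2\|P_V\tilde e\|+\bigl|\|e\|-\|\tilde e\|\bigr|.$$

*Proof.* Two matrices with $n$ rows and the same Gram matrix differ by an orthogonal map of $\mathbb R^n$. Such a map preserves the law of $\boldsymbol\zeta$, which gives (a). The two Gaussian matrices in (b) have the same covariance, and their means are at Mahalanobis distance $r\|f-\tilde f\|/\sqrt{1-r^2}$. Their total variation distance is at most half of this. For (c), align the components of $e$ and $\tilde e$ orthogonal to $V$, and use the triangle inequality. ∎

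**Lemma 4.** *If $1\le k\le n/8$ and $\nu,\nu'\ge n/4$, then $\operatorname{TV}(\Pi_\nu,\Pi_{\nu'})\le C|\nu-\nu'|\sqrt k/n$ for an absolute $C$.*

*Proof.* The laws $\Pi_\nu$ form an exponential family with statistic $-\frac12\log(1+\|\gamma\|^2)$. Under $\Pi_\nu$, the variable $(1+\|\gamma\|^2)^{-1}$ has the $\operatorname{Beta}((\nu-k)/2,k/2)$ law. With $\psi_1$ the trigamma function, the Fisher information is
$$\tfrac14\bigl[\psi_1((\nu-k)/2)-\psi_1(\nu/2)\bigr]\le Ck/n^2,$$
because $|\psi_1'(y)|\le y^{-2}+2y^{-3}$. The $L^1$ norm of the derivative of the density in $\nu$ is at most the square root of the information. Integrating from $\nu$ to $\nu'$ proves the claim. ∎

**Lemma 5.** *Assume (A1) and (A2). Let $n\ge C$, $\min(n_1,n_2)\ge n/4$ and $|A|\le cn/\log n$. For every unit vector $f$ and every $1\le x\le n$,*
$$\mathbb P\bigl(|f'(\hat a(A)-a(A))|>CD\sqrt{x/n}\bigr)\le Ce^{-x}.$$

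*Proof.* Each batch has at least $m=\lfloor n/(8J)\rfloor$ observations from each class. Let $Q=I-\Sigma/M$, so that $\|Q\|\le1-M^{-2}$. For the iterates of Section 4, put
$$\eta_j=\hat\mu^{(j)}-\mu-(S^{(j)}-\Sigma)b_{j-1},\qquad d_j=b_j-P_Aa_j,\qquad e_j=a_j-a(A).$$
Then $e_1=-Qb(A)+\eta_1/M$ and $e_{j+1}=QP_Ae_j+Qd_j+\eta_{j+1}/M$. We have $\|b(A)\|\le MD$ and $\|Q\|^J\le1/n$. Unrolling the recursion gives
$$|f'(\hat a(A)-a(A))|\le\Bigl|\frac1J\sum_{j\le2J}\phi_j'\eta_j\Bigr|+\frac{M^2}J\sum_{j\le2J}\|d_j\|+\frac{MD}n,$$
where the $\phi_j$ are deterministic vectors of norm at most $M$.

Apply the moment generating function bound of Lemma 6 to each $\eta_j$, given the earlier batches. Since $mJ\asymp n$, the first term is at most $CD\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

For the second term, note that $\|Qb_{j-1}+\mu/M\|\le R-D$. Hence $\|d_j\|\le(\|P_A\eta_j\|/M-D)_+$. Lemma 6 and a $1/2$-net give, conditionally on the earlier batches and for $y\ge0$,
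$$\mathbb P(\|d_j\|>Dy)\le5^{|A|}e^{-2c_1m(1+y)}\le e^{-c_1m(1+y)},$$
where $c_1=c_1(M)>0$. So the conditional expectation of $\exp(c_1m\|d_j\|/(2D))$ is at most $1+e^{-c_1m}$. Since $Je^{-c_1m}\le C$, Markov's inequality bounds the second term by $CDx/n$ with probability at least $1-Ce^{-x}$. ∎

## Appendix C Tail Bounds for Sample Moments

**Lemma 6.** *Assume (A1), and condition on labels with at least $m\ge2$ observations in each class. Let $R\ge1$, fix $w$ with $\|w\|\le R$, and put $\eta=\hat\mu-\mu-(S-\Sigma)w$. For fixed unit vectors $a,f$, each of the variables $V=a'(S-\Sigma)f$ and $V=a'\eta/R$ satisfies*
$$\mathbb Ee^{\lambda V}\le e^{C\lambda^2/m}\qquad\text{for }|\lambda|\le cm.$$
*Consequently, for fixed sets $A,B$, for $x\ge1$, and with $y=(|A|+|B|+x)/m$,*
$$\mathbb P\Bigl(\|(S-\Sigma)_{AB}\|+\|\eta_A\|/R>C(\sqrt y+y)\Bigr)\le e^{-x}.$$

*Proof.* Let $x,\tilde x$ be independent observations from one class, and put $\chi=(x-\tilde x)/\sqrt2$. This vector is sub-Gaussian with covariance $\Sigma$. So $(a'\chi)(f'\chi)-a'\Sigma f$ is centered and sub-exponential, with norm at most $C$ (Vershynin, 2018, Section 2.7).

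The matrix $S$ is a convex combination of averages, each over at least $\lfloor m/2\rfloor$ independent matrices of the form $\chi\chi'$. Jensen's inequality, used as in Hoeffding (1963), gives the bound for $a'(S-\Sigma)f$. The variable $a'(\hat\mu-\mu)$ is sub-Gaussian with variance proxy $2M/m$, and the Cauchy–Schwarz inequality gives the bound for $a'\eta/R$. The last claim follows from Chernoff's bound and $1/4$-nets, which have at most $9^d$ points in dimension $d$. ∎
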